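# Simulated Annealing, its Adaptive Parameter Settings and Tight Approximation Bounds for the Longest Common Subsequence Problem

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Weyland showed that Simulated Annealing with geometric cooling and 1-bit mutation cannot efficiently approximate the Longest Common Subsequence Problem within a factor of $2-\varepsilon$, under any of three fitness functions $f_{\max}$, $f_{\mathrm{jh}}$ and $f_{\mathrm{lcs}}$. We determine the true worst-case ratios, for the same coding and the same random initialization. The temperature and the number of flipped bits may adapt arbitrarily to the observed fitness values.

Let $n$, a multiple of 8, be the length of a shortest input string, and allow $t$ evaluations with $n^{10}\le t\le e^{n/1000}$. For two strings, the best achievable ratio is $\Theta(n\log(n/\log t)/\log t)$ under $f_{\max}$, $\Theta(n/\log t)$ under $f_{\mathrm{jh}}$, and $2-\Theta(\sqrt{(\log t)/n})$ under $f_{\mathrm{lcs}}$. For polynomial $t$ the first two ratios are $\Theta(n)$ and $\Theta(n/\log n)$. With three strings under $f_{\mathrm{lcs}}$, or $O(\log t)$ strings under $f_{\mathrm{jh}}$, no finite ratio is achievable. These lower bounds need only two letters. The upper bounds are attained by one fixed schedule with restarts and reheating.

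**Categories and Subject Descriptors:** G.3 [Probability and Statistics]; F.2.2 [Analysis of Algorithms and Problem Complexity]

**General Terms:** Algorithms, Theory

**Keywords:** Simulated Annealing, Parameter Control, Approximation Ratio, Longest Common Subsequence Problem

## 1. INTRODUCTION

General search heuristics are usually run with a limited budget, in the hope of a good solution rather than an optimal one. A basic task for their theory is therefore to determine which solution quality a given budget guarantees. The Longest Common Subsequence Problem is an instructive test case. Dynamic programming solves it for any fixed number of strings, so a failure on such inputs must be blamed on the heuristic.

Julstrom and Hinkemeyer [9] reported good experimental results for an evolutionary algorithm with a bit string coding and a fitness function $f_{\mathrm{jh}}$. Jansen and Weyland [7] added the functions $f_{\max}$ and $f_{\mathrm{lcs}}$ and proved that a large class of evolutionary algorithms cannot find $(2-\varepsilon)$-approximations efficiently. Weyland [11] obtained the same factor for Simulated Annealing with geometric cooling and 1-bit mutation. He conjectured that the factor is not tight and that the failure extends to other schedules and mutation operators. Jansen and Zarges [8] later showed that contiguous hypermutations do much better on the instances of [7]. We know of no earlier improvement of the factor $2-\varepsilon$ for a fixed number of strings. For a different problem, Maximum Independent Set, Chen, Mikulincer, Reichman and Wein [1] proved that Simulated Annealing misses a ratio of $n^{1-\varepsilon}$ even with adaptive temperatures.

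In this paper we settle both conjectures. We consider all rules that choose the temperature and the number of flipped bits from the fitness history. For a shortest input string of length $n$ divisible by 8, and a budget $n^{10}\le t\le e^{n/1000}$, the best worst-case ratio that such a rule can achieve is as follows (Theorem 7).

| Fitness function | Two strings | Any number of strings |
|---|---|---|
| $f_{\max}$ | $\Theta\big(n\log(n/\log t)/\log t\big)$ | the same |
| $f_{\mathrm{jh}}$ | $\Theta(n/\log t)$ | $\infty$, with $O(\log t)$ strings |
| $f_{\mathrm{lcs}}$ | $2-\Theta\big(\sqrt{(\log t)/n}\big)$ | $\infty$, with three strings |

Under $f_{\max}$, for example, every polynomial budget is defeated by two binary strings on which the optimum is $n/2$ and only common subsequences of constant length are found. In the two infinite cases the optimum is linear in $n$, and with high probability no feasible solution is found at all. The factor 2 is tight only for $f_{\mathrm{lcs}}$ on two strings. The bound $\Omega(n/\log t)$ for $f_{\max}$ and $f_{\mathrm{jh}}$ also holds for every heuristic that treats all bit positions alike, even if it starts from the empty string (Theorem 2).

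Several ingredients come from earlier work. Our instances develop the construction with two exchanged blocks from [7, 11]. Exponential potentials are a standard tool of drift analysis [4], and our symmetry arguments follow the theory of unbiased algorithms [10]. Hiding one large feasible set among many small ones is familiar from oracle lower bounds such as [5].

Section 2 defines the algorithm and Section 3 the problem. Section 4 proves the lower bounds. Section 5 gives the matching upper bounds, derives the main theorem and treats strings without runs of equal letters. Section 6 lists open questions.

## 2. SIMULATED ANNEALING AND ITS PARAMETERS

We replace the initial temperature and the cooldown factor by a *control*. This is a possibly randomized rule that chooses the parameters of each iteration from the earlier parameters, fitness values and acceptance decisions. It does not inspect the bits of the search points. In our lower bounds it may be designed with full knowledge of the input instance.

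**Definition 1. Simulated Annealing with a control**, maximizing $f:\{0,1\}^n\to\mathbb R$.

Draw $s_1=u_1$ uniformly from $\{0,1\}^n$. For $i=2,3,\dots$ do the following.

1. The control chooses a radius $r_i\in\{0,\dots,n\}$ and a temperature $T_i\in[0,\infty]$.
2. Obtain $u_i$ from $s_{i-1}$ by flipping a uniformly random set of $r_i$ positions.
3. Let $\Delta=f(s_{i-1})-f(u_i)$. Accept $u_i$ with probability 1 if $\Delta\le0$, and with probability $e^{-\Delta/T_i}$ otherwise. The latter is read as 0 for $T_i=0$ and as 1 for $T_i=\infty$.
4. Set $s_i=u_i$ if $u_i$ is accepted, and $s_i=s_{i-1}$ otherwise.

Radius 1 with geometric cooling gives the algorithm of [11], and a constant temperature gives the Metropolis Algorithm. Random radii give standard bit mutation, and indeed every unary unbiased operator [3]. A radius with distribution $\mathrm{Bin}(n,1/2)$ at infinite temperature is a restart.

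A run *hits* a set $G$ if one of $u_1,\dots,u_t$ lies in $G$, whether or not it is accepted. Two facts hold for every control.

**Substitution.** If $f$ and $g$ agree outside $G$, then the runs on $f$ and on $g$ hit $G$ with the same probability. Indeed, with the same random choices they generate the same points up to and including the first point of $G$.

**Symmetry.** Let $\pi$ be a map that permutes the positions and complements some of them, and let $g\circ\pi=g$. Then on $g$ the points $u_i$ and $\pi(u_i)$ have the same distribution. This follows by induction over the run, because initialization and mutation are compatible with $\pi$, and $\pi$ changes nothing that the control observes. In particular, if $g$ depends only on the Hamming distance to a fixed point, then $u_i$ is uniformly distributed given that distance.

More generally, consider any algorithm that accesses the fitness function only through evaluations. We call it *position-symmetric* if, on every function of the number of ones, each evaluated point is uniformly distributed given its number of ones. Definition 1 is an example. So are evolutionary algorithms with unbiased mutation, uniform crossover and fitness-based selection, with any population size, started uniformly at random or at $0^n$. Substitution applies to all these algorithms.

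## 3. THE LONGEST COMMON SUBSEQUENCE PROBLEM

An instance consists of strings $A_1,\dots,A_m$, where $A_1$ is a shortest one and has length $n$. We always list $A_1$ first. A string is a *common subsequence* if it can be obtained from every $A_i$ by deleting letters. We write $\mathrm{opt}$ for the greatest length of a common subsequence, and $\mathrm{lcs}(U,V)$ for this quantity for two strings $U,V$.

In the coding of [9], a point $s\in\{0,1\}^n$ represents the subsequence $c(s)$ of $A_1$ selected by its ones. Its *weight* is $w=|c(s)|$. It is *feasible* if $c(s)$ is a common subsequence. The three fitness functions are exactly those of [11].

**Definition 2. Fitness function $f_{\mathrm{jh}}$.** Let $k$ be the number of input strings that contain $c(s)$ as a subsequence. Put $b=w+30k$ if $w<n$, and $b=w+30k+50$ if $w=n$. Then
$$f_{\mathrm{jh}}(s)=\begin{cases}3000\,b&\text{if }k=m,\\-1000\,b\,(m-k)&\text{if }k<m.\end{cases}$$

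**Definition 3. Fitness function $f_{\max}$.** Let $\mathrm{gain}(s)$ be the length of the longest prefix of $c(s)$ that is a common subsequence. Then $f_{\max}(s)=2\,\mathrm{gain}(s)-w$.

**Definition 4. Fitness function $f_{\mathrm{lcs}}$.** Let $\mathrm{gain}'(s)=\min_i\mathrm{lcs}(c(s),A_i)$. Then $f_{\mathrm{lcs}}(s)=2\,\mathrm{gain}'(s)-w$.

A feasible point has $\mathrm{gain}=\mathrm{gain}'=w$. Let $\mathrm{val}_t$ be the largest weight of a feasible point among $u_1,\dots,u_t$, or 0 if there is none. A run *achieves ratio* $R$ if $\mathrm{val}_t\ge\mathrm{opt}/R$.

## 4. SOME PERFORMANCE BOUNDS

The analysis in [11] rests on a biased random walk with steps $\pm1$. We first need a replacement that allows steps of any size and adaptive temperatures.

Let $H$ count the marked items among $\rho$ draws without replacement from a population with marked fraction $p$. Hoeffding [6] showed that, for real $\theta$, for $v>0$ and (in the last bound) for $\rho\ge1$,
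$$\mathbb E e^{\theta H}\le(1-p+pe^\theta)^\rho,\qquad \mathbb E e^{\theta(H-p\rho)}\le e^{\theta^2\rho/8},\qquad \Pr(H\ge p\rho+v)\le e^{-2v^2/\rho}.\tag{1}$$

Fix a set $I$ of $a$ positions and a reference point, which is $0^n$ unless stated otherwise. Let $z(s)$ count the positions of $I$ where $s$ differs from the reference point. The next three lemmas concern Simulated Annealing with any control on a function
$$g(s)=\varphi(z(s))+g_0(s),\qquad\text{where $g_0$ does not depend on the bits in $I$.}\tag{2}$$

Flipping a uniformly random $\rho$-subset of $I$ turns the value $z$ into
$$Z_{z,\rho}=z+\rho-2H,$$
where $H$ is as above with $p=z/a$. Equivalently, $Z_{z,\rho}$ is the size of the symmetric difference of independent uniform subsets of $I$ of sizes $z$ and $\rho$. Hence $Z_{z,\rho}$ and $Z_{\rho,z}$ have the same distribution. Also, replacing $z$ by $a-z$, or $\rho$ by $a-\rho$, turns $Z_{z,\rho}$ into $a-Z_{z,\rho}$ in distribution.

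**Lemma 1.** *Let $\psi:\{0,\dots,a\}\to[0,\infty)$ satisfy $\mathbb E\psi(\mathrm{Bin}(a,1/2))\le\eta$. Suppose that for each pair $(z,\rho)$ the variable $Z=Z_{z,\rho}$ satisfies one of the following.*

*(a) $\mathbb E\psi(Z)\le\eta$.*

*(b) $\mathbb E\psi(Z)\le\psi(z)+\eta$, and for $j,j'$ in the support of $Z$, $\psi(j)<\psi(j')$ implies $\varphi(j)\ge\varphi(j')$.*

*Then for $v>0$ the run hits $\{s:\psi(z(s))\ge v\}$ with probability at most $t^2\eta/v$.*

*Proof.* In iteration $i$, condition on the past, on $r_i$ and $T_i$, and on the flips outside $I$. The flips inside $I$ then form a uniform subset of a fixed size $\rho$. Put $z=z(s_{i-1})$ and $Z=z(u_i)$.

By (2), the acceptance probability is $\beta(Z)$, where $\beta(j)\in[0,1]$ is a nondecreasing function of $\varphi(j)$. The expected change of the potential of the current point is
$$\mathbb E\big[\beta(Z)(\psi(Z)-\psi(z))\big].$$
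In case (a) this is at most $\eta$. In case (b), $(\beta(j)-\beta(j'))(\psi(j)-\psi(j'))\le0$ on the support, so $\beta(Z)$ and $\psi(Z)$ have nonpositive covariance. The expected change is then at most $\mathbb E\beta(Z)\cdot(\mathbb E\psi(Z)-\psi(z))\le\eta$.

By induction, $\mathbb E\psi(z(s_i))\le i\eta$. In both cases $\mathbb E\psi(Z)\le\psi(z)+\eta$, so $\mathbb E\psi(z(u_i))\le i\eta$ as well. Apply Markov's inequality and sum over $i\le t$. □

The first application shows that a slope near the boundary is hard to descend.

**Lemma 2.** *Let $K$ be an integer with $1\le K\le a/4$. Let $\varphi$ be nondecreasing on $\{0,\dots,2K\}$ and nonincreasing on $\{a-2K,\dots,a\}$. For $0\le j\le K$, the run hits $\{s:z(s)\le j\}$ with probability at most*
$$t^2(2K+1)\left(\frac K{a-K}\right)^{K-j}.$$

*Proof.* Put
$$\lambda=\frac{a-K}K,\qquad D(z)=\min(z,a-z),\qquad\psi(z)=\lambda^{-D(z)},\qquad\eta=(2K+1)\lambda^{-K}.$$
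For $1\le i\le K$ we have $\binom a{i-1}/\binom ai\le1/\lambda$. Hence every variable $V$ on $\{0,\dots,a\}$ with $\Pr(V=i)\le\binom ai/\binom aK$ for all $i$ satisfies
$$\mathbb E\psi(V)\le\lambda^{-K}+2\sum_{i=0}^{K-1}\lambda^{-i}\lambda^{-(K-i)}=\eta.\tag{3}$$
This applies to $\mathrm{Bin}(a,1/2)$.

Different sets of flips produce different strings, so $\Pr(Z_{z,\rho}=i)\le\binom ai/\binom a\rho$. If $D(\rho)\ge K$, then $\binom a\rho\ge\binom aK$, and (3) gives (a). Exchanging $z$ and $\rho$ gives (a) if $D(z)\ge K$.

Now let $D(z)<K$ and $D(\rho)<K$, and put $V=Z_{D(z),D(\rho)}$. Then $V<2K\le a/2$, and $Z_{z,\rho}$ is distributed either as $V$ or as $a-V$. Its support thus lies in one of the two intervals in the statement. On each of them $\varphi$ is a nondecreasing function of $D$, which gives the order condition in (b).

With $p=D(z)/a$, the first bound in (1) yields
$$\mathbb E\psi(Z_{z,\rho})=\mathbb E\lambda^{-V}\le\lambda^{-D(z)}\left(\frac{1-p}\lambda+p\lambda\right)^{D(\rho)}\le\psi(z).$$
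The last step holds because the expression in parentheses increases with $p$ and equals 1 at $p=1/(\lambda+1)=K/a$. So (b) holds. Apply Lemma 1 with $v=\lambda^{-j}$. □

The second application concerns a peak in the middle.

**Lemma 3.** *Let $\varphi(z)=-|z-a/2|$ and $h>0$. The run hits $\{s:|z(s)-a/2|\ge h\}$ with probability at most $2t^2e^{-h^2/a}$.*

*Proof.* Put $\theta=2h/a$, $\psi(z)=\cosh(\theta(z-a/2))$ and $\eta=e^{\theta^2a/4}=e^{h^2/a}$. The initial expectation is $\cosh(\theta/2)^a\le e^{\theta^2a/8}\le\eta$.

We verify (b), whose order condition is clear. Since $\psi(a-z)=\psi(z)$, we may assume $\rho\le a/2$. Let $q=2\rho/a\in[0,1]$. Then $\mathbb EZ-a/2=(1-q)(z-a/2)$. By (1), $\mathbb Ee^{\pm\theta(Z-\mathbb EZ)}\le e^{\theta^2\rho/2}=\eta^q$. Since $\ln\cosh$ is convex and vanishes at 0,
$$\mathbb E\psi(Z)\le\cosh\big((1-q)\theta(z-a/2)\big)\,\eta^q\le\psi(z)^{1-q}\eta^q\le\psi(z)+\eta.$$
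Apply Lemma 1 with $v=\cosh(\theta h)\ge\frac12e^{2h^2/a}$. □

We turn to the instances. For the rest of this section $n$ is a multiple of 8, and $K,L,h$ are positive integers. Each first string consists of a block of letters $X$ followed by a block of letters $Y$. We write $c(s)=X^xY^y$, so that $w=x+y$. Except in Theorem 4, the first string is
$$A=X^{n/2}Y^{n/2}.$$

**Theorem 1.** *Let $K\le n/8$. The instance $A,\ B=Y^nX^{2K}$ has $\mathrm{opt}=n/2$. For every control, the probability that Simulated Annealing on $f_{\max}$ generates a point with $\mathrm{gain}>2K$ within $t$ evaluations is at most*
$$t^2(2K+1)\left(\frac{2K}{n-2K}\right)^K.$$

*Proof.* No $Y$ follows an $X$ in $B$. Hence $\mathrm{gain}=\min(x,2K)$ whenever $x\ge1$, and $Y^{n/2}$ is optimal. Outside $G=\{x=0\}$ the fitness equals
$$g=2K-|x-2K|-y.$$
Substitute $g$, and apply Lemma 2 to the first $a=n/2$ positions with $j=0$. □

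Under $f_{\mathrm{jh}}$ the letters $X$ are not rewarded while the point is infeasible. We therefore use a different idea, and choose a second string that makes $X$ and $Y$ indistinguishable. Let
$$B_j=Y^n(YX)^j.$$
Exactly $j-x$ letters $Y$ follow the $x$-th $X$ in $B_j$. Therefore
$$\text{for }x\ge1,\qquad X^xY^y\text{ is a subsequence of }B_j\iff x+y\le j.\tag{4}$$

Moreover, a uniform point of weight $w$ has $x=0$ with probability $\binom{n/2}w/\binom nw\le2^{-w}$. So every position-symmetric algorithm, run on any function of $w$, satisfies
$$\Pr\big(\text{the run hits }\{x=0,\ w>L\}\big)\le t\,2^{-L-1}.\tag{5}$$

**Theorem 2.** *Let $L<n/2$. The instance $A,\ B_L$ has $\mathrm{opt}=n/2$. On $f_{\mathrm{jh}}$ and on $f_{\max}$, every position-symmetric algorithm satisfies $\Pr(\mathrm{val}_t>L)\le t\,2^{-L-1}$. In particular this holds for Simulated Annealing with every control.*

*Proof.* Let $G=\{x=0,\ w>L\}$. By (4), a point outside $G$ is feasible exactly when $w\le L$, and its gain is $\min(w,L)$. Thus $Y^{n/2}$ is optimal, and both fitness functions agree outside $G$ with functions of $w$. Substitution and (5) give the claim. □

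With more strings, the term $30k$ in $f_{\mathrm{jh}}$ can be used to shield even the short feasible points. As in [11], input strings may be repeated.

**Theorem 3.** *Let $L<n/8$. Consider the $m=10L$ strings consisting of $A$, the strings $B_2,\dots,B_{4L}$ and $6L$ copies of $B_1$. Then $\mathrm{opt}=n/2$. For every control, the probability that Simulated Annealing on $f_{\mathrm{jh}}$ generates any feasible point within $t$ evaluations is at most*
$$t^2(4L+1)3^{-L}+t\,2^{-L-1}.$$

*Proof.* By (4), $Y^{n/2}$ is again optimal. A point with $x\ge1$ and $w\ge2$ has
$$k=\kappa(w):=1+\max(0,4L+1-w)\le4L.$$
Such a point is infeasible, and its fitness is a function $\varphi(w)$. Extend this function by $\varphi(0)=\varphi(1)=\varphi(2)$.

For $2\le w<4L$, put $b=w+30\kappa(w)\le124L$ and $q=m-\kappa(w)\ge6L$. Increasing $w$ by one decreases $\kappa$ by one. It therefore replaces the product $bq$ by
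$$(b-29)(q+1)=bq+b-29(q+1)<bq.$$
So $\varphi$ is nondecreasing on $\{0,\dots,4L\}$. For $w\ge n-4L>4L$ we have $\kappa(w)=1$, and $\varphi$ is decreasing there.

The set $G=\{w\le L\}\cup\{x=0,\ w>L\}$ contains all feasible points, and $f_{\mathrm{jh}}=\varphi(w)$ outside it. Substitute $\varphi(w)$. Lemma 2 with $a=n$, $K=2L$ and $j=L$ bounds the probability of hitting the first part of $G$ by $t^2(4L+1)3^{-L}$. The second part is covered by (5). □

For $f_{\mathrm{lcs}}$ we place the trap where half of each block is selected. High and low temperatures then both keep the search there.

**Theorem 4.** *Let $h<n/4$. The instance*
$$A'=X^{4h}Y^{n-4h},\qquad B=Y^nX^{2h}Y^{n/2-2h}$$
*has $\mathrm{opt}\ge n-4h$. For every control, the probability that Simulated Annealing on $f_{\mathrm{lcs}}$ generates a point with $\mathrm{gain}'>n/2$ within $t$ evaluations is at most $4t^2e^{-h^2/n}$.*

*Proof.* The string $Y^{n-4h}$ is a common subsequence. Put $M=n/2-2h$. Distinguishing whether a letter $X$ is matched gives
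$$\mathrm{gain}'=\max\{y,\ \min(x,2h)+\min(y,M)\}.$$
Let $G=\{|x-2h|\ge h\}\cup\{|y-M|\ge h\}$. Outside $G$ we have $\min(x,2h)>h>y-\min(y,M)$, so the second term is the maximum. Hence outside $G$ we have $\mathrm{gain}'\le n/2$, and the fitness equals
$$g=n/2-|x-2h|-|y-M|.$$
Substitute $g$ and apply Lemma 3 to each of the two blocks. Their sizes $4h$ and $2M$ are at most $n$. □

A third string extends this trap to a ridge of fitness zero.

**Theorem 5.** *The instance $A,\ B=Y^{n/8}X^n,\ C=Y^n$ has $\mathrm{opt}=n/8$. For every control, the probability that Simulated Annealing on $f_{\mathrm{lcs}}$ generates a feasible point, or a point of positive fitness, within $t$ evaluations is at most $3t^2e^{-n/128}$.*

*Proof.* The common subsequences are the strings $Y^j$ with $j\le n/8$. We have
$$\mathrm{lcs}(c(s),B)=\max\{x,\min(y,n/8)\},\qquad\mathrm{lcs}(c(s),C)=y.$$
Every point outside $G=\{x<n/8\}$ is therefore infeasible and has fitness $2\min(x,y)-x-y=-|x-y|\le0$.

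Let $d=(n/2-x)+y$ be the Hamming distance to $1^{n/2}0^{n/2}$. Then $-|x-y|=-|d-n/2|$, and we substitute this function. By Lemma 3 with this reference point and $a=n$, the run hits $\{d\ge5n/8\}$ with probability at most $2t^2e^{-n/64}$.

By symmetry, each $u_i$ is uniformly distributed given its value of $d$. Thus, given $d$, the number $H=n/2-x$ is hypergeometric with $d$ draws and $p=1/2$. By (1), the run hits $\{H\ge d/2+n/16\}$ with probability at most $te^{-n/128}$.

A point in neither of these two sets has $H<3n/8$, so it lies outside $G$. □

## 5. FURTHER RESULTS

We now show that these bounds are tight. In Theorems 6 and 7 we assume
$$n\ge2,\qquad n^{10}\le t\le e^{n/1000},\qquad\text{and write}\qquad\tau=\ln t,\qquad\Lambda=\ln(n/\tau).\tag{6}$$
These assumptions imply $n>10^5$, $6\le\Lambda\le\ln n$ and $\tau/\Lambda\ge10$.

The *periodic control* repeats the following round. It first restarts. It then runs a *cold phase* of $4n^2$ iterations with radius 1 and temperature 0. It ends with a *hot phase* of $n$ iterations with radius 1 and temperature $\infty$. This control depends only on $n$.

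**Theorem 6.** *Assume (6). Over any alphabet, with probability at least $1-1/t$, the periodic control achieves ratio*

1. *$16n\Lambda/\tau$ on $f_{\max}$, for any number of strings;*
2. *$2n/\tau$ on $f_{\mathrm{jh}}$, for two strings;*
3. *$2-\frac12\sqrt{\tau/n}$ on $f_{\mathrm{lcs}}$, for two strings.*

*Proof.* We may assume $\mathrm{opt}\ge1$. Fix a set $S$ of positions of $A_1$ that spells an optimal solution. Every subset of $S$ gives a feasible point.

There are at least $t/(10n^2)$ complete rounds, and they are independent. It suffices to show that each succeeds with probability at least $t^{-1/2}n^{-2}$. The probability that all fail is then at most $\exp(-t^{1/2}/(10n^4))\le e^{-n/10}\le1/t$.

*The cold phase.* Imagine that this phase is not limited in time. Its *descent* is the sequence of points visited by accepted moves, from the restart point to the first feasible point. We claim that in all three cases every infeasible point has a fitter neighbour, and that the descent has at most $2n$ moves.

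For $f_{\max}$, deleting the last letter of an infeasible point improves the fitness. For $f_{\mathrm{lcs}}$, so does deleting a letter outside a longest common subsequence of $c(s)$ and $A_2$. Both functions take values in $[-n,n]$ and have the parity of $w$, so each accepted move gains at least 1.

For $f_{\mathrm{jh}}$ with two strings, feasible points have positive fitness. Infeasible points have $k=1$, and their fitness is negative and strictly decreasing in $w$. At an infeasible point, every deletion is therefore accepted and every insertion is rejected. This proves the claim.

Given the descent, each of its moves takes at most $n$ iterations in expectation. By Markov's inequality, the descent is completed within the cold phase with conditional probability at least $1/2$.

*Part 1.* Let $\ell=\lfloor\tau/(8\Lambda)\rfloor\ge\tau/(16\Lambda)$ and $\ell'=\min(\ell,\mathrm{opt})$. A feasible point of weight at least $\ell'$ gives ratio $n/\ell\le16n\Lambda/\tau$.

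An infeasible neighbour of a feasible point of weight $w$ has weight $w+1$ and fitness at most $w-1$, so it is rejected at temperature 0. Hence with probability at least $1/2$ the cold phase ends at a feasible point.

If this point has weight less than $\ell'$, then its distance $d$ to a fixed $\ell'$-subset of $S$ is at most $2\ell\le\tau/(4\Lambda)$. The first $d$ steps of the hot phase lead to that subset with probability $d!/n^d\ge(d/(en))^d$. The function $d\ln(en/d)$ is increasing for $d\le n$, and $\ln(4e\Lambda)\le\Lambda$ for $\Lambda\ge6$. Hence
$$d\ln\frac{en}d\le\frac\tau{4\Lambda}\big(\Lambda+\ln(4e\Lambda)\big)\le\frac\tau2.$$
The round succeeds with probability at least $t^{-1/2}/2$.

*Part 2.* Let $\delta=\mathrm{opt}/n$ and $\ell=\lceil\delta\tau/2\rceil\le\min(\mathrm{opt},n/2)$. A feasible point of weight at least $\ell$ gives ratio $2n/\tau$.

The restart point has weight at least $\ell$ with probability at least $1/2$. The descent deletes its ones in uniformly random order. If we imagine the deletions continuing past feasibility, the last $\ell$ ones form a uniform $\ell$-subset of all positions. If this subset lies in $S$, the descent stops at weight at least $\ell$. The probability of this event is
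$$\binom{\mathrm{opt}}\ell\Big/\binom n\ell\ge(\delta/e)^\ell\ge\frac{t^{-1/2}}{en},$$
because $\delta\ln(e/\delta)\le1$ and $\delta\ge1/n$. The round succeeds with probability at least $t^{-1/2}/(4en)$.

*Part 3.* The value $\mathrm{gain}'$ never decreases during the descent. An insertion cannot decrease it, and a deletion that decreases it lowers the fitness by 1. So the descent ends at a feasible point whose weight is at least the number of positions of $S$ selected by the restart. This number has distribution $\mathrm{Bin}(N,1/2)$ with $N=\mathrm{opt}$.

Put $\gamma=\frac12\sqrt{\tau/n}$, $j=\lceil(1+\gamma)N/2\rceil\le N$ and $v=2j/N-1\in[0,\gamma+2/N]$. We use the standard estimate $\binom Nj2^{-N}\ge e^{-N\mathcal D}/(N+1)$, where $\mathcal D$ is the relative entropy of $\mathrm{Bernoulli}(j/N)$ with respect to $\mathrm{Bernoulli}(1/2)$ [2, Section 11.1]. Here
$$\mathcal D=\tfrac{1+v}2\ln(1+v)+\tfrac{1-v}2\ln(1-v)\le v^2,\qquad Nv^2\le2n\gamma^2+8=\tau/2+8.$$
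So with probability at least $t^{-1/2}/(2e^8(n+1))$ the round finds a feasible point of weight at least $j$. This gives ratio $2/(1+\gamma)\le2-\gamma$.

Since $n>10^5$, all three success probabilities are at least $t^{-1/2}n^{-2}$. □

We can now state the main result. Let $R_2(f)$ be the infimum of all $R$ for which some control achieves ratio $R$ on $f$ within $t$ evaluations, with probability at least $1/2$, on every instance of two strings with $|A_1|=n$. Define $R_*(f)$ in the same way for instances with any number of strings. The infimum of the empty set is $\infty$.

**Theorem 7.** *Assume (6), and let $n$ be a multiple of 8. Then*
$$\frac{n\Lambda}{36\tau}\le R_2(f_{\max})\le R_*(f_{\max})\le\frac{16n\Lambda}\tau,$$
$$\frac n{6\tau}\le R_2(f_{\mathrm{jh}})\le\frac{2n}\tau,\qquad R_*(f_{\mathrm{jh}})=\infty,$$
$$2-17\sqrt{\tau/n}\le R_2(f_{\mathrm{lcs}})\le2-\tfrac12\sqrt{\tau/n},\qquad R_*(f_{\mathrm{lcs}})=\infty.$$
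*Each lower bound is witnessed by a single binary instance with $\mathrm{opt}\ge n/8$, on which every control achieves a smaller ratio with probability at most $1/t$. For the infinite ratios, $10\lceil4\tau\rceil$ strings suffice under $f_{\mathrm{jh}}$ and three strings suffice under $f_{\mathrm{lcs}}$.*

*Proof.* The upper bounds are Theorem 6. For the lower bounds we choose the parameters of Section 4.

- In Theorem 1 take $K=\lceil8\tau/\Lambda\rceil\le9\tau/\Lambda\le3\tau/2$. Then $(n-2K)/(2K)\ge n/(4\tau)\ge e^{\Lambda/2}$, so the probability bound is at most $t^2\cdot n\cdot t^{-4}\le1/t$. Outside this event the ratio is at least $n/(4K)\ge n\Lambda/(36\tau)$.
- In Theorem 2 take $L=\lfloor3\tau\rfloor$. The probability bound is at most $t^{1-3\ln2}\le1/t$, and the ratio is otherwise at least $n/(6\tau)$.
- In Theorem 3 take $L=\lceil4\tau\rceil$. The probability bound is at most $nt^{2-4\ln3}+t^{1-4\ln2}\le1/t$.
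- In Theorem 4 take $h=\lceil2\sqrt{n\tau}\rceil<n/8$. The probability bound is at most $4t^{-2}\le1/t$, and the ratio is otherwise at least $2-8h/n\ge2-17\sqrt{\tau/n}$.
- In Theorem 5 the probability bound is at most $3t^{-5}\le1/t$, since $n\ge1000\tau$. □

Taking $\tau$ proportional to $n$ shows that under $f_{\max}$ and $f_{\mathrm{jh}}$ *every* constant ratio requires $e^{\Omega(n)}$ evaluations on two binary strings.

The results of [11] extend to strings over four letters with runs of bounded length. Our bounds for two and three strings extend in the same way. For $f_{\max}$ we need a restriction on the radius, which the algorithm of [11] satisfies.

**Theorem 8.** *Let $n$ be a multiple of 8. The following hold for instances over four letters in which adjacent letters are always different.*

1. *Theorem 2 for Simulated Annealing on $f_{\mathrm{jh}}$, Theorem 4 and Theorem 5 hold with the same optima and bounds for suitable instances with $|A_1|=2n$.*
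2. *Let $1\le K\le n/8$. There is an instance of two strings with $|A_1|=n$ and $\mathrm{opt}\ge n/2$ such that, on $f_{\max}$ and for every control with radii at most $n/4$, the bound of Theorem 1 applies to the probability of generating a point with $\mathrm{gain}>4K$.*

*Proof.* For part 1, insert a new letter $P$ after every letter of the first string, and a new letter $Q$ after every letter of the other strings. The common subsequences do not change. Let $x,y,w$ refer to the old positions, and let $v$ count the selected letters $P$.

The new $f_{\mathrm{lcs}}$ is the old one minus $v$, and this term is absorbed by $g_0$ in (2). In the setting of Theorem 2, a point outside $G$ is feasible exactly when $w\le L$ and $v=0$, so outside $G$ the new $f_{\mathrm{jh}}$ depends only on $(w,v)$. The three proofs now apply with the symmetries acting on the old positions only.

For part 2, take the strings $(XP)^{n/4}(YQ)^{n/4}$ and $(YQ)^n(XP)^{2K}$. They have the common subsequence $(YQ)^{n/4}$. Let $x$ and $y$ count the ones in the two halves. For $x\ge1$ the gain is at most $4K$, and for $1\le x\le2K$ it equals $x$. Substitute the value $-y$ on $\{x=0\}$, so that the fitness is $x-y$ whenever $x\le2K$.

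Repeat the proof of Lemma 2 on the first half, with $\psi(z)=\lambda^{-z}\le\lambda^{-D(z)}$. The initial bound still holds, and so does (a) if $D(z)\ge K$ or $D(\rho)\ge K$. In the remaining cases $\rho<K$, because $\rho\le n/4=a/2$. If $z>a-K$, then $Z>K$ and (a) holds. If $z<K$, then $Z<2K$ and (b) holds as before, with $\varphi(z)=z$. The proof of Lemma 1 needs the form (2) only in case (b), where all points involved have $x\le2K$. So it applies here. □

## 6. CONCLUSIONS

For budgets between $n^{10}$ and $e^{n/1000}$, we have determined how well Simulated Annealing can approximate a longest common subsequence in the worst case, over all fitness-driven choices of temperature and mutation radius. The three fitness functions shared the bound $2-\varepsilon$, but they behave very differently. On two strings and in polynomial time, $f_{\max}$ allows only the trivial order $n$, and $f_{\mathrm{jh}}$ gains a logarithmic factor. The function $f_{\mathrm{lcs}}$ gives ratio 2 on two strings and no guarantee on three. Adaptive controls do not improve on the orders attained by one periodic schedule.

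Two questions remain open. First, our upper bounds use restarts and reheating, so a single run with monotone cooling might do worse than Theorem 7 indicates. Second, our lower bounds do not cover operators that exploit the order of the positions, such as one-point crossover or the contiguous hypermutations of [8]. By Theorem 2, a heuristic must give up position symmetry to achieve a ratio of $o(n/\log n)$ in polynomial time under $f_{\max}$ or $f_{\mathrm{jh}}$. It would be interesting to know whether such operators suffice.
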